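# SubTop: Almost Exact Influence Maximization in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cost-aware Targeted Viral Marketing (CTVM), the extension of Influence Maximization to arbitrary node costs and benefits. The TipTop algorithm of Li, Smith, Dinh and Thai finds a $(1-\epsilon)$-optimal seed set with probability $1-\delta$, and its time bound on $n$ nodes is $2^n$ times a polynomial. We present SubTop, which gives the same guarantee with $2^n$ replaced by
$$\exp\!\Big(O\Big(\frac{n(\ln\ln n)^{5/2}}{\epsilon\sqrt{\ln n}}\Big)\Big).$$
The bound holds for all costs, benefits and budgets, and for every diffusion model whose cascade graphs can be sampled efficiently. If the budget buys at most $k$ seeds, where $n^{1-o(1)}\le k\le n/2$, the factor is $\binom nk^{o(1)}$ for every fixed $\epsilon$.

## I. Introduction

A campaign on an online social network pays a few users and relies on them to spread a product to others. Influence Maximization (IM) [2] asks which $k$ users should be paid so that the expected spread is largest. In Cost-aware Targeted Viral Marketing (CTVM) [3], every user has a price and a benefit, and the goal is the largest expected benefit within a budget.

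Polynomial-time algorithms cannot beat the ratio $1-1/\mathrm e$ under standard assumptions [4]. Li et al. [1] therefore designed TipTop, which draws samples and solves an integer program over them. Their main theorem states that its output is $(1-\epsilon)$-optimal with probability at least $1-\delta$. Their bound on the expected time is $O(2^n n^{7.5}\epsilon^{-11}\operatorname{polylog} n)$. Does this guarantee really need exponential time?

Recent subexponential algorithms for satisfiability [10], [11] suggest that it may not. They have led to faster algorithms for covering problems with small sets and unit costs [13], [14]. In CTVM, however, a node may cover any number of samples, a sample may contain any number of nodes, and costs are arbitrary.

In this paper we remove these restrictions. Let $k$ be the largest number of seeds that the budget can buy, and put
$$L=k\ln\frac{\mathrm en}{k},\qquad \sigma=\sqrt{\frac{\ln(n/k)+\ln\ln n}{\ln n}}. \tag{1}$$
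Exhaustive search examines up to $\mathrm e^L$ seed sets. We contribute the following.

- We give SubTop, which has the guarantee of TipTop and runs in time $\exp(O(\epsilon^{-1}\sigma\ln^2(4/\sigma)\,L))$, up to the polynomial factor specified in Theorem 2. The exponent is $o(n)$ for every budget, even for $\epsilon=(\ln n)^{-0.49}$. To our knowledge, this is the first subexponential approximation scheme for general CTVM, IM, or budgeted maximum coverage.
- We reduce CTVM to a problem, Block Coverage, in which a good seed set is certified by $O(L/\epsilon)$ covered samples. Solving the sampled integer program exactly would require certifying on the order of $L/\epsilon^2$ samples.
- We solve the resulting instances exactly, in time subexponential in the size of the certificate. The sizes of the samples enter the exponent only logarithmically.

The improvement is asymptotic, and we report no experiments. It gives no gain over exhaustive search when $\epsilon$ is below about $\sigma$, which includes the case of small $k$.

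**Organization.** Section II reviews earlier work and Section III fixes the model. Section IV solves Block Coverage. Section V describes SubTop, and Section VI proves its guarantee and running time. Section VII concludes.

## II. Related Work and Reverse Influence Sampling

**Influence maximization.** Kempe et al. [2] introduced IM and gave a $(1-1/\mathrm e-\epsilon)$-approximation. Nguyen et al. [3] introduced CTVM. For explicit budgeted maximum coverage, Khuller et al. [8] gave a deterministic polynomial-time $(1-1/\mathrm e)$-approximation, which we use to choose a sample size.

**Reverse influence sampling.** Borgs et al. [5] reduced IM to covering random hyperedges. Each hyperedge consists of the nodes that reach a random target in a random cascade graph. Seddighin [6] and Zhang [7] recently obtained the ratio $1-1/\mathrm e-\epsilon$ in nearly linear time for every $k$. TipTop reaches $1-\epsilon$ by solving the sampled instance exactly.

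**Subexponential algorithms.** Lower bounds for beating $1-1/\mathrm e$, such as that of Manurangsi [9], rested on the gap version of the Exponential Time Hypothesis (ETH). Preprints by OpenAI [10] and Claude [11] refute ETH; see also [12]. As stated in [13], the algorithm of [11] decides 3-CNF formulas with $M$ clauses in time $2^{O(M/\sqrt{\log M})}$.

The closest result to ours is due to Kundu et al. [13]. For unit costs and sets of fixed maximum size $d$, they solve Max $k$-Coverage in time $2^{O_d(k(\log\log k)^4/\sqrt{\log k})}|I|^{O_d(1)}$, where $|I|$ is the input length. They also give a $(1-\epsilon)$-approximation for weighted elements. Their exponent does not depend on the number of sets, so neither result contains the other. Koana et al. [14] solve Set Cover on $u$ elements in time $2^{o(u)}$ when the sets have size $o(\sqrt{\log u})$.

**Origins of the techniques.** The possibility of saving a factor near $\sqrt{\log n}$ in the exponent is the discovery of [10], [11], and it prompted this work. Theorem 1 applies to sparse Vertex Cover, so it too contradicts ETH. We prove it without using those preprints, but claim no priority for that consequence or for the mechanism behind the saving. What we need from it is its dependence on certificate size and sample size.

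Its proof combines three older ideas: multilinear monomials for covering [20], interpolation of parity on the middle layers of the cube, as in the non-rigidity theorem of Alman and Williams [18], and Barvinok's treatment of low-rank permanents [19]. In the reduction, merging samples follows Karthik et al. [15], and truncating them follows Bateni et al. [16]. The short certificates are in the spirit of the Goldwasser–Sipser protocol [17]. The stopping rule for sampling is of the kind used in [1], [3].

## III. Models and Problem Definitions

A network has a set $V$ of $n$ nodes, rational costs $c(v)\ge0$ and rational benefits $b(v)\ge0$. Diffusion is described by a distribution $\mathcal D$ over directed graphs on $V$ that can be sampled in polynomial time. This includes the Independent Cascade and Linear Threshold models. The benefit $\mathbb B(S)$ is the expected total benefit of the nodes reachable from $S$ in a graph drawn from $\mathcal D$.

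**Definition 1 (CTVM).** Given a network and a budget $\kappa$, maximize $\mathbb B(S)$ over the family $\mathcal C=\{S\subseteq V:c(S)\le\kappa\}$ of *feasible* sets.

Let $OPT$ be the optimum and let $\Gamma=\sum_v b(v)$. We assume $OPT>0$ and $n\ge16$. With $k=\max_{S\in\mathcal C}|S|$ and $L,\sigma$ as in (1),
$$|\mathcal C|\le\sum_{i\le k}\binom ni\le \mathrm e^L,\qquad \max\{k,\,1+\ln n\}\le L\le n,\qquad \frac1{\sqrt{\ln n}}\le\sigma\le\sqrt2 .$$

To draw a *random hyperedge* $R$, choose $v$ with probability $b(v)/\Gamma$, draw a graph from $\mathcal D$, and collect the nodes that reach $v$. A set $S$ *covers* $R$ if $S\cap R\neq\emptyset$. Conditioning on $v$ gives the following identity.

**Lemma 1** ([3], [5]). *The probability that $S$ covers a random hyperedge is $\mu(S)=\mathbb B(S)/\Gamma$.*

We write $\mu^*=OPT/\Gamma$. If every node is affordable, then $\mu^*\ge1/n$. We also use the estimate
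$$\sum_{i\le K}\binom Ni\le x^{-K}(1+x)^N\le\exp\big(K\ln(1/x)+xN\big),\qquad 0<x\le1. \tag{2}$$

## IV. An Exact Solution to Block Coverage

### A. Formulation

**Definition 2 (Block Coverage).** An instance consists of:

- a set $U$ of at most $n+1$ nodes, costs $\bar c:U\to\{0,\dots,n\}$, and an integer budget $\bar\kappa$;
- hyperedges $R_e\subseteq U$ of size at most $w$, where $w\ge1$, indexed by $e\in I=[m]\times[\beta]$;
- a family $\mathcal T$ of $q$-element subsets of $[\beta]$, called *patterns*, where $1\le q\le\beta$.

The sets $\{i\}\times[\beta]$ are the *blocks*. A *certificate* is a set $T\subseteq I$ whose restriction to every block is a pattern. A *solution* is a set $S\subseteq U$ with $\bar c(S)\le\bar\kappa$ that covers $R_e$ for all $e$ in some certificate.

Every certificate has size $p=mq$.

**Theorem 1.** *Let $p\ge16$ and $0<\tau\le1/10$ satisfy*
$$\beta w\ln p\le p^{\tau^2}, \tag{3}$$
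*and let $s=\lceil\log_2(\beta/(q\tau))\rceil$. A deterministic algorithm finds a solution, or reports that none exists, in time $\exp(O(\tau s^2p))\,n^{O(1)}$.*

We place nodes and blocks on a hypercube and write the problem as a product of polynomials. Apart from a few shared linear forms, the polynomial of each node will use only variables placed near it. Every term of the product then has few variables crossing some partition of the cube, and can be computed using that partition.

Throughout this section, put
$$t=m\beta,\qquad M=tw,\qquad d=\lfloor(\log_2p)/10\rfloor,\qquad \rho=4\tau d,\qquad Q=\mathbb F_2^d .$$
Write $|u|$ for the Hamming weight of $u\in Q$. From (3) and $\ln\ln p\ge1$ we get
$$\ln p\ge\tau^{-2}\ge100,\qquad \ln p\le8d,\qquad \beta w\le p^{1/100},\qquad m\ge\sqrt p .$$
Also $\beta/(q\tau)\le\beta\ln p\le p^{1/100}$, so $\log_2(1/\tau)\le s\le d$. Since $\tau p\ge p/\sqrt{\ln p}$, the factors $2^{\sqrt p}$, $2^{O(\beta)}$ and $\exp(O(\ln^2p))$ are all $\exp(O(\tau p))$. In this section, "polynomial" means polynomial in $n$ and $p$.

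### B. Placement on the hypercube

Call a node *heavy* if it lies in $R_e$ for more than $M/\sqrt p$ indices $e$, and *light* otherwise. At most $\sqrt p$ nodes are heavy. An *incidence* is a pair $(v,e)$ with $v$ light and $v\in R_e$. For a map $\pi$ defined on blocks, $\pi(e)$ denotes its value on the block of $e$.

**Lemma 2.** *In polynomial time one can find a map $\pi$ from the light nodes and the blocks to $Q$ such that:*

*(a) every point of $Q$ receives at most $2m/2^d$ blocks;*

*(b) for all $u,u'\in Q$, at most $2M/4^d$ incidences $(v,e)$ have $\pi(v)=u$ and $\pi(e)=u'$.*

*Proof.* Choose the values of $\pi$ uniformly and 4-wise independently. A count in (a) has mean $m/2^d$ and variance at most $m/2^d$. By Chebyshev's inequality it is too large with probability at most $2^d/m\le2^d/\sqrt p$.

A count in (b) is a sum of at most $M$ indicators, each of mean $4^{-d}$. Two indicators are independent unless their incidences share a node or a block. A light node has at most $M/\sqrt p$ incidences, and a block has at most $\beta w=M/m\le M/\sqrt p$. So the variance is at most $M\cdot(2M/\sqrt p)\cdot4^{-d}$, and the count is too large with probability at most $2\cdot4^d/\sqrt p$.

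The total failure probability is at most $3\cdot16^d/\sqrt p\le3p^{-1/10}<1$. We can therefore search a 4-wise independent family of polynomial size. Polynomials of degree at most three over a large enough binary field, truncated to $d$ bits, form such a family. ∎

### C. Making the incidences local

For a map $\phi$ from $Q$ to a rational vector space, let $\hat\phi(\zeta)=2^{-d}\sum_u(-1)^{u\cdot\zeta}\phi(u)$. Then $\phi(u)=\sum_\zeta(-1)^{u\cdot\zeta}\hat\phi(\zeta)$. Put $\eta=\tau/(2\beta w)$.

**Lemma 3.** *For each $a\in Q$ one can compute in polynomial time a set $\Omega_a\subseteq Q$ with $|\Omega_a|\le\eta2^d$, and rationals $\gamma_o,\gamma'_\zeta$, such that for every $\phi$ and every $u\in Q$,*
$$\phi(u+a)=\sum_{|o|\le\rho}\gamma_o\,\phi(u+o)+\sum_{\zeta\in\Omega_a}\gamma'_\zeta(-1)^{u\cdot\zeta}\hat\phi(\zeta). \tag{4}$$

*Proof.* The case $a=0$ is trivial. Otherwise, write
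$$|a\wedge\zeta|=\sum_{i:a_i=1}\frac{1-(-1)^{\zeta_i}}2 ,$$
and let $\Omega_a$ contain those $\zeta$ for which this number differs from $|a|/2$ by more than $\rho/2$. By Hoeffding's inequality and (3),
$$\frac{|\Omega_a|}{2^d}\le2\mathrm e^{-\rho^2/(2d)}=2\mathrm e^{-8\tau^2d}\le2p^{-\tau^2}\le\frac{2}{\beta w\ln p}\le\frac{2\tau^2}{\beta w}\le\eta .$$

At most $\lfloor\rho\rfloor+1$ integers $i$ lie within $\rho/2$ of $|a|/2$. Let $\Pi$ be a rational polynomial of degree at most $\rho$ with $\Pi(i)=(-1)^i$ at these integers. Expanding in the signs $(-1)^{\zeta_i}$ gives
$$\Pi(|a\wedge\zeta|)=\sum_{|o|\le\rho}\gamma_o(-1)^{o\cdot\zeta}.$$
Define $\gamma'_\zeta$ by
$$(-1)^{a\cdot\zeta}=\sum_{|o|\le\rho}\gamma_o(-1)^{o\cdot\zeta}+\gamma'_\zeta .$$
Then $\gamma'_\zeta=0$ outside $\Omega_a$. Multiplying the last equation by $(-1)^{u\cdot\zeta}\hat\phi(\zeta)$ and summing over $\zeta$ proves (4). ∎

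Introduce a variable $x_e$ for every $e\in I$.

**Lemma 4.** *In polynomial time one can compute rational linear forms $\psi_1(x),\dots,\psi_r(x)$ with $r\le\tau p$, and linear forms $\lambda_{v,e},\lambda'_{v,e}$ for every incidence $(v,e)$, such that*
$$x_e=\lambda_{v,e}(x)+\lambda'_{v,e}\big(\psi_1(x),\dots,\psi_r(x)\big). \tag{5}$$
*The form $\lambda_{v,e}$ involves only variables $x_{e'}$ with $|\pi(v)+\pi(e')|\le\rho$.*

*Proof.* Fix $a\in Q$ and consider the incidences with $\pi(v)+\pi(e)=a$. By Lemma 2(b), at most $2M/4^d$ of them share a value of $\pi(e)$. Split them into at most $2M/4^d$ layers, so that the points $\pi(e)$ are distinct within each layer.

For one layer, set $\phi(\pi(e))=x_e$ for its incidences $(v,e)$, and set $\phi=0$ elsewhere. Apply (4) with $u=\pi(v)$. The left side is $x_e$. The first sum involves only variables placed within distance $\rho$ of $\pi(v)$, and we call it $\lambda_{v,e}$. The second sum is a combination of the forms $\hat\phi(\zeta)$ with $\zeta\in\Omega_a$, and these forms are common to the whole layer.

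Let the $\psi_i$ be all these forms, over all $a$ and all layers. Their number is at most
$$2^d\cdot\frac{2M}{4^d}\cdot\eta2^d=2\eta M=\tau m\le\tau p. \qquad ∎$$

### D. Proof of Theorem 1

**Step 1: reduction to counting.** Let $S_1,U'\subseteq U$ be disjoint, with all nodes of $U'$ light. Define
$$Z(S_1,U')=\sum_{\substack{S_1\subseteq S\subseteq S_1\cup U'\\ \bar c(S)\le\bar\kappa}}\ \ \sum_{T\text{ certificate}}\ \prod_{e\in T}|S\cap R_e| .$$
This number is positive exactly when some solution lies between $S_1$ and $S_1\cup U'$. Try every set $S_1$ of heavy nodes, with $U'$ the set of all light nodes. If some value is positive, fix the light nodes one at a time while keeping it positive. Thus $2^{\sqrt p}+n+1$ evaluations of $Z$ suffice.

From now on we compute with commuting variables over $\mathbb Q$, subject to $x_e^2=0$ for all $e$. Write $x^T=\prod_{e\in T}x_e$. Let $\Phi$ be the linear map that sends $x^T$ to $1$ if $T$ is a certificate and to $0$ otherwise. It treats all other variables as scalars. Put
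$$F=\prod_{e\in I}\big(1+|S_1\cap R_e|\,x_e\big)\prod_{v\in U'}\Big(1+z^{\bar c(v)}\prod_{e:\,v\in R_e}(1+x_e)\Big).$$
Since $(1+x_e)^i=1+ix_e$,
$$F=\sum_{S_1\subseteq S\subseteq S_1\cup U'}z^{\bar c(S\setminus S_1)}\prod_{e\in I}\big(1+|S\cap R_e|\,x_e\big).$$
So $Z(S_1,U')$ is the sum of the coefficients of $z^i$ in $\Phi(F)$ over $i\le\bar\kappa-\bar c(S_1)$.

**Step 2: separating the shared forms.** Take new variables $\omega_1,\dots,\omega_r$ and $\xi_1,\dots,\xi_r$. Obtain $\tilde F$ from $F$ by replacing the factor of each $v\in U'$ with
$$F_v=1+z^{\bar c(v)}\prod_{e:\,v\in R_e}\big(1+\lambda_{v,e}(x)+\lambda'_{v,e}(\omega)\big).$$
Write $\tilde F=\sum_\alpha\tilde F_\alpha\,\omega^\alpha$, with multi-indices $\alpha$. By (5), $F=\sum_\alpha\tilde F_\alpha\,\psi^\alpha$. Terms with $|\alpha|>p$ vanish under $\Phi$, because their degree in $x$ exceeds $p$.

Define linear forms $\psi^*_e(\xi)$ by $\sum_i\xi_i\psi_i(x)=\sum_e\psi^*_e(\xi)\,x_e$. This element is nilpotent, and the two expressions for its exponential give
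$$J:=\sum_\alpha\frac{\xi^\alpha\psi^\alpha}{\alpha!}=\prod_{e\in I}\big(1+\psi^*_e(\xi)\,x_e\big).$$
With square brackets denoting coefficient extraction, it follows that
$$\Phi(F)=\sum_{|\alpha|\le p}\alpha!\,[\omega^\alpha\xi^\alpha]\,\Phi(\tilde FJ). \tag{6}$$
Hence it suffices to compute $\Phi(\tilde FJ)$. We may discard, at every stage, monomials of total degree above $2p$ in $(\omega,\xi)$.

The product $\tilde FJ$ has two kinds of factors. We place each $F_v$ at $\pi(v)$, and each factor $1+(|S_1\cap R_e|+\psi^*_e(\xi))x_e$ at $\pi(e)$. Every factor then involves only variables $x_e$ placed within distance $\rho$ of it.

**Step 3: marking the crossings.** Choose $\nu=\lfloor d/s\rfloor\ge d/(2s)$ disjoint groups of $s$ coordinates of $Q$, and new variables $y_1,\dots,y_\nu$. In a factor placed at $u$, replace each $x_e$ by
$$x_e\prod_{i:\ u\text{ and }\pi(e)\text{ differ on group }i}y_i .$$
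Let $P$ be the result of applying $\Phi$ to the product of these marked factors. Setting all $y_i=1$ in $P$ gives $\Phi(\tilde FJ)$.

Each occurrence of a variable $x_e$ receives at most $\rho$ marks, and certificates have size $p$. So $P$ has total degree at most $\rho p$ in $y$. Every monomial of $P$ therefore has degree at most
$$\rho p/\nu\le\chi:=8\tau sp$$
in at least one $y_i$. It suffices to compute, for each $i$, the part of $P$ of degree at most $\chi$ in $y_i$. Every coefficient of $P$ can be read from one of these $\nu$ parts.

**Step 4: computing one part.** Fix $i$. The coordinates of group $i$ partition $Q$ into $2^s$ cells. For a cell $C$, let $I_C=\{e:\pi(e)\in C\}$, and let $H_C$ be the product of the marked factors placed in $C$. The set $I_C$ is a union of blocks. By Lemma 2(a) and the choice of $s$,
$$|I_C|\le2t/2^s\le2\tau p .$$

A term of $P=\Phi(\prod_CH_C)$ chooses a monomial $x^{T_C}$ from each $H_C$. The sets $T_C$ must be disjoint, and their union must be a certificate. Call $X=\bigcup_C(T_C\setminus I_C)$ the *crossing set* of the term. The degree of the term in $y_i$ is exactly $|X|$. The required part of $P$ is thus $\sum_{|X|\le\chi}P_X$, where $P_X$ is the sum of the terms with crossing set $X$.

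Since the $T_C$ are disjoint, a term has crossing set $X$ if and only if
$$T_C\subseteq(I_C\setminus X)\cup(X\setminus I_C)\ \text{ for all }C,\qquad\text{and}\qquad X\subseteq\bigcup_CT_C. \tag{7}$$
Given $X$, do the following for each cell $C$.

1. Set to zero all $x_e$ with $e\notin(I_C\setminus X)\cup(X\setminus I_C)$, and only then multiply out $H_C$.
2. Regard the result as a polynomial in the variables of $I_C\setminus X$. Add up the coefficients of those $x^{T'}$, $T'\subseteq I_C\setminus X$, for which $T'\cup(X\cap I_C)$ restricts to a pattern on every block in $I_C$. Call the sum $H'_C$.

The only variables $x_e$ in $H'_C$ have $e\in X$. After the first operation, the variables of $I_C\setminus X$ occur in no cell other than $C$. Hence (7) gives
$$P_X=[x^X]\prod_CH'_C .$$

**Step 5: time complexity.** By (2) with $x=2^{-s}$, the number of sets $X$ is at most
$$\exp(\chi s+t2^{-s})=\exp(O(\tau s^2p)).$$
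For each $X$ we perform polynomially many operations on polynomials with at most $2\tau p+\chi$ variables $x_e$. Each such polynomial has $\exp(O(\tau sp))$ monomials in $x$. The number of retained monomials in $z,y,\omega,\xi$ is at most
$$(n^2+n+1)\,(t+1)^d\binom{2p+2r}{2r}=n^{O(1)}\exp(O(\tau sp)),$$
where we used (2) with $x=\tau$, and $r\le\tau p$. Schoolbook multiplication is therefore fast enough.

The coefficients in Lemma 4 have polynomial bit length and a common denominator of polynomial length. Every number we compute is a sum of at most exponentially many products, each of polynomially many such coefficients and small integers. So all numbers have polynomial bit length. Multiplying the counts proves the theorem. ∎

## V. SubTop: A Subexponential $(1-\epsilon)$-optimal Solution

### A. Algorithm overview

SubTop first draws a collection $\mathcal R$ of hyperedges that represents the benefit of every feasible set. It merges hyperedges so that an optimal set covers a constant fraction of the merged ones. It then guesses a few expensive seeds, which allows it to shorten the hyperedges and round the costs. Finally, it builds a random Block Coverage instance whose solutions are all nearly optimal.

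The parameters are
$$h=\lceil55/\epsilon\rceil,\qquad \ell=\lceil\ln n\rceil,\qquad j=\lceil\sigma k\rceil,\qquad K=h(j+1),$$
$$w=\lceil(n/j)\ln h\rceil,\qquad q=2h\ell,\qquad \beta=hq,\qquad m=\lceil(L+3)/\ell\rceil .$$

**Algorithm 1: SubTop**

*Input:* a CTVM instance and $\epsilon,\delta\in(0,1)$. *Output:* a feasible set $\hat S$.

1. Set $\Lambda=\lceil384\,\epsilon^{-2}(L+\ln(6/\delta))\rceil$.
2. For $N=1,2,4,\dots$, extend a sequence of random hyperedges to length $N$ and run the algorithm of [8] on it. Stop when its answer covers at least $\Lambda$ of them.
3. Draw a fresh collection $\mathcal R$ of $N$ random hyperedges.
4. If $\sigma>\epsilon/100$, try all sets of at most $k$ nodes and return a feasible one that covers the most members of $\mathcal R$.
5. Start a list with all feasible sets of size at most $K$.
6. For every $g\in\{1,2,4,\dots,N\}$, every feasible $A$ with $|A|\le K$, every $c_0\in\{c(v):v\in V\}$ and every integer $\theta\in(q,\beta]$, repeat the following trial $\lceil\log_2(3/\delta)\rceil$ times.
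   - Draw $m\beta$ independent $g$-bundles and prune them with respect to $(A,c_0)$.
   - Arrange them in $m$ blocks, and solve Block Coverage with patterns $\mathcal T_\theta$, using Theorem 1 with $\tau=3\sigma$.
   - If a solution $S$ is found, add $S^\uparrow$ to the list.
7. Return a member of the list that covers the most members of $\mathcal R$.

### B. Bundles and pruning

A *$g$-bundle* $W$ is the union of $g$ members of $\mathcal R$, drawn uniformly and independently.

Given $(A,c_0)$, let $V_0=\{v\notin A:c(v)\le c_0\}$ and $U=V_0\cup\{\star\}$. The new node $\star$ stands for $A$, and $\bar c(\star)=0$. If $c_0>0$, put
$$\bar c(v)=\lceil n\,c(v)/c_0\rceil\quad(v\in V_0),\qquad \bar\kappa=\lfloor n(\kappa-c(A))/c_0\rfloor .$$
If $c_0=0$, let all $\bar c(v)$ and $\bar\kappa$ be zero. Call $S\subseteq U$ *admissible* if $\bar c(S)\le\bar\kappa$, and write $S^\uparrow=A\cup(S\setminus\{\star\})$.

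The *pruned bundle* $W'$ is $\{\star\}$ if $W$ meets $A$. Otherwise it consists of the first $\min\{w,|W\cap V_0|\}$ nodes of $W\cap V_0$ in a fixed order.

### C. The patterns

The patterns come from the standard greedy construction of a covering design.

**Lemma 5.** *For $q<\theta\le\beta$, one can construct in time $2^{O(\beta)}$ a family $\mathcal T_\theta$ of $q$-subsets of $[\beta]$ such that every $\theta$-subset of $[\beta]$ contains a member, and*
$$|\mathcal T_\theta|\le2\beta\Big(\frac{\beta}{\theta-q}\Big)^q .$$

*Proof.* A uniform $q$-subset lies in a given $\theta$-subset with probability at least $\varphi=((\theta-q)/\beta)^q$. So some $q$-subset lies in at least a $\varphi$ fraction of the $\theta$-subsets that contain no member yet. Add it and repeat. After $\lceil\beta/\varphi\rceil\le2\beta/\varphi$ steps, at most $2^\beta\mathrm e^{-\beta}<1$ such subsets remain. ∎

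## VI. Optimality of SubTop

The proof passes through four objective functions. Let $\hat\mu(S)$ be the fraction of $\mathcal R$ covered by $S$. Let $f(S)$ and $f'(S)$ be the probabilities that $S$ covers a bundle and a pruned bundle, respectively. The proof map is
$$\mu\ \xrightarrow{\text{Lemma 6}}\ \hat\mu\ \xrightarrow{\text{Lemma 7}}\ f\ \xrightarrow{\text{Lemma 8}}\ f'\ \xrightarrow{\text{Lemmas 9, 10}}\ \text{Block Coverage}.$$

### A. Sampling and bundling

**Lemma 6.** *With probability at least $1-2\delta/3$, every $S\in\mathcal C$ satisfies $|\hat\mu(S)-\mu(S)|\le\epsilon\mu^*/4$. Moreover, $\mathbb E[N^i]=O((\Lambda/\mu^*)^i)$ for each fixed integer $i\ge1$.*

*Proof.* Let $N_0=\lfloor\Lambda/(8\mu^*)\rfloor$. A fixed feasible set covers at least $\Lambda$ of the first $N_0$ hyperedges with probability at most
$$\binom{N_0}{\Lambda}(\mu^*)^\Lambda\le(\mathrm e/8)^\Lambda\le\mathrm e^{-\Lambda}.$$
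Hence $N>\Lambda/(8\mu^*)$, except with probability $\mathrm e^{L-\Lambda}\le\delta/3$.

Condition on such an $N$. The collection $\mathcal R$ is fresh, and $\mu(S)\le\mu^*$ for $S\in\mathcal C$. Bernstein's inequality gives
$$\Pr\big[|\hat\mu(S)-\mu(S)|>\epsilon\mu^*/4\big]\le2\mathrm e^{-N\mu^*\epsilon^2/48}\le2\mathrm e^{-\Lambda\epsilon^2/384}\le\mathrm e^{-L}\delta/3 .$$
A union bound proves the first claim.

Let $N'$ be the first length at which a fixed optimal set covers $2\Lambda$ hyperedges of the sequence in line 2. The ratio of [8] exceeds $1/2$, so $N\le2N'$. The variable $N'$ is a sum of $2\Lambda$ geometric variables, each with $i$-th moment at most $i!/(\mu^*)^i$. Minkowski's inequality proves the second claim. ∎

Now fix $\mathcal R$. Let $S^*$ maximize $\hat\mu$ over $\mathcal C$, and write $\hat\mu^*=\hat\mu(S^*)$. In Lemmas 7, 8 and 10 we assume $\hat\mu^*>0$ and take the power of two $g$ with $1/2<g\hat\mu^*\le1$. Since $\hat\mu^*\ge1/N$, this $g$ is tried in line 6. We have $f(S)=1-(1-\hat\mu(S))^g$, and
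$$f^*:=f(S^*)\ge1-\mathrm e^{-1/2}>1/3 .$$

**Lemma 7.** *If $S\in\mathcal C$ and $f(S)\ge f^*-5/h$, then $\hat\mu(S)\ge(1-\epsilon/2)\hat\mu^*$.*

*Proof.* On $[0,1/g]$, the derivative of $1-(1-x)^g$ is at least $g/\mathrm e$. Therefore
$$\hat\mu^*-\hat\mu(S)\le\frac{\mathrm e}{g}\cdot\frac5h\le2\mathrm e\hat\mu^*\cdot\frac{\epsilon}{11}\le\frac\epsilon2\,\hat\mu^*. \qquad ∎$$

### B. Arbitrary costs

The next lemma gives up a few expensive seeds. The freed budget pays both for rounding the costs and for random seeds that cover the truncated bundles.

**Lemma 8.** *(a) For every pair $(A,c_0)$ in line 6 and every admissible $S$, the set $S^\uparrow$ is feasible and $f(S^\uparrow)\ge f'(S)$. There are at most $2\mathrm e^L$ admissible sets.*

*(b) If $|S^*|>K$, then for some pair $(A,c_0)$ in line 6 there is an admissible set $S^\circ$ with $f'(S^\circ)\ge f^*-2/h$.*

*Proof.* (a) If $c_0>0$, costs were rounded up and the remaining budget was rounded down. If $c_0=0$, the nodes of $V_0$ are free. In both cases $S^\uparrow$ is feasible. If $S$ covers $W'$, then $S^\uparrow$ covers $W$. The map $S\mapsto S^\uparrow$ is at most two-to-one, which gives the count.

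(b) Let $A^+$ consist of the $K$ most expensive nodes of $S^*$, and let $c_0$ be the smallest cost in $A^+$. Split $A^+$ into $h$ groups of $j+1$ nodes. For different groups $D$, the events $\emptyset\ne W\cap S^*\subseteq D$ are disjoint. So some group $D$ satisfies
$$f(S^*\setminus D)\ge f^*-1/h .$$
Put $A=A^+\setminus D$ and $S_0=S^*\setminus A^+$. Then $\emptyset\ne S_0\subseteq V_0$. Let $Y$ be the set of $j$ independent uniform draws from $V_0$, and put $S^\circ=\{\star\}\cup S_0\cup Y$.

Suppose that $W$ meets $S^*\setminus D=A\cup S_0$, but $W'$ misses $\{\star\}\cup S_0$. Then $W$ misses $A$, and truncation removed a node of $S_0$. Thus $W'$ consists of exactly $w$ nodes of $V_0$. The set $Y$ misses these with probability at most $\mathrm e^{-wj/n}\le1/h$. By averaging, some choice of $Y$ gives $f'(S^\circ)\ge f^*-2/h$.

If $c_0=0$, then $S^\circ$ is trivially admissible. Otherwise rounding adds at most $n$ in total, and $c(D)\ge(j+1)c_0$. Hence
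$$\bar c(S^\circ)\le\frac n{c_0}\big(c(S_0)+jc_0\big)+n\le\frac n{c_0}\big(c(S_0)+c(D)\big)\le\frac n{c_0}\big(\kappa-c(A)\big).$$
The left side is an integer, so it is at most $\bar\kappa$. ∎

### C. Short certificates

In this subsection $\sigma\le\epsilon/100$, so the algorithm reaches line 6.

**Lemma 9.** *We have $2\beta\le n$, $m\le n$, $h\le1/\sigma$ and $\sigma k\ge1$. The instances in line 6 satisfy the hypotheses of Theorem 1 with $\tau=3\sigma$, and they have $p=O(L/\epsilon)$ and $s=O(\ln(1/\sigma))$.*

*Proof.* By (1), $n^{\sigma^2}=(n/k)\ln n$. Also $\ln n\ge\sigma^{-2}\ge10^4$. It follows that $k\ge n^{2/3}$, $\sigma k\ge1$, $m\le n$, and
$$h\le56/\epsilon\le1/\sigma\le\sqrt{\ln n}.$$
Hence $\beta=2h^2\ell\le\ln^3n\le n/2$ and $w\le(n/k)\ln n$. Next,
$$n^{2/3}\le L\le p\le2h(L+3+\ell)\le n^2 .$$
Since $\ell\le L$, this gives $p=O(L/\epsilon)$. Condition (3) holds because
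$$\beta w\ln p\le2(n/k)\ln^5n\le n^{6\sigma^2}\le p^{9\sigma^2}.$$
Finally, $\tau=3\sigma\le1/10$ and $\beta/(q\tau)=h/\tau\le\sigma^{-2}$. ∎

**Lemma 10.** *Let $A,c_0,S^\circ$ be as in Lemma 8(b). For some $\theta$ in line 6, a trial finds a solution $S$ with $f(S^\uparrow)\ge f^*-5/h$ with probability at least $1/2$.*

*Proof.* Write $f^\circ=f'(S^\circ)$. Then $f^\circ>1/3-2/h>3/h$. Take $\theta=\lceil f^\circ\beta\rceil-q$. Since $q=\beta/h$,
$$q<\theta\le\beta,\qquad \frac{\theta-q}{\beta}\ge f^\circ-\frac2h .$$

We first show that a solution is likely to exist. The number of hyperedges covered by $S^\circ$ in one block is binomial with mean $f^\circ\beta$. By Hoeffding's inequality, it is below $\theta$ with probability at most $\mathrm e^{-2q^2/\beta}=\mathrm e^{-4\ell}\le n^{-4}$. If this happens in none of the $m\le n$ blocks, then $S^\circ$ is a solution by Lemma 5. So a solution exists with probability at least $3/4$.

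Next, fix an admissible $S$ with $f'(S)\le f^\circ-3/h$. It covers all hyperedges of a given pattern in a given block with probability $f'(S)^q$. It therefore covers some pattern of that block with probability at most
$$2\beta\Big(\frac{f^\circ-3/h}{f^\circ-2/h}\Big)^q\le2\beta(1-1/h)^q\le2\beta\,\mathrm e^{-2\ell}\le\mathrm e^{-\ell}.$$
The blocks are independent, so $S$ is a solution with probability at most $\mathrm e^{-m\ell}\le\mathrm e^{-L-3}$. By Lemma 8(a), the probability that any such $S$ is a solution is at most $2\mathrm e^{-3}<1/4$.

With probability at least $1/2$, then, a solution exists and every solution $S$ satisfies
$$f(S^\uparrow)\ge f'(S)>f^\circ-3/h\ge f^*-5/h. \qquad ∎$$

### D. Main theorem and time complexity

**Theorem 2 (Main theorem).** *For every CTVM instance and all $\epsilon,\delta\in(0,1)$, SubTop returns a feasible set $\hat S$ with*
$$\Pr\big[\mathbb B(\hat S)\ge(1-\epsilon)\,OPT\big]\ge1-\delta .$$
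*It draws $O(\epsilon^{-2}(L+\ln(1/\delta))\,\Gamma/OPT)$ random hyperedges in expectation. Its expected running time is*
$$\exp\!\Big(O\Big(\frac{\sigma\ln^2(4/\sigma)}{\epsilon}\,L\Big)\Big) \tag{8}$$
*times a fixed polynomial in the input length, $1/\epsilon$, $\ln(1/\delta)$ and $\Gamma/OPT$. The constant in (8) is absolute.*

The ratio $\Gamma/OPT$ is at most $n$ when every node is affordable. It also enters the sample size of TipTop. Our sample bound is at most a constant times the worst-case threshold that [1] uses for arbitrary costs.

*Proof.* Every listed set is feasible, by the rounding argument in Lemma 8(a). We claim that for every $\mathcal R$, with probability at least $1-\delta/3$,
$$\hat\mu(\hat S)\ge(1-\epsilon/2)\hat\mu^*. \tag{9}$$
This is certain if $\hat\mu^*=0$, if the algorithm stops in line 4, or if $|S^*|\le K$. Otherwise consider the choice of $g,A,c_0,\theta$ from Lemmas 8 and 10. All its trials fail with probability at most $\delta/3$. By Lemma 7, a successful trial lists a set satisfying (9), and line 7 returns a set at least as good. This proves the claim.

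With probability at least $1-\delta$, both (9) and the event of Lemma 6 hold. Then $\hat\mu^*\ge(1-\epsilon/4)\mu^*$, and
$$\mu(\hat S)\ge(1-\epsilon/2)(1-\epsilon/4)\mu^*-\epsilon\mu^*/4\ge(1-\epsilon)\mu^* .$$
Lemma 1 gives the guarantee. The algorithm draws $2N$ hyperedges, so Lemma 6 gives the sample bound.

It remains to bound the time. If $\sigma>\epsilon/100$, line 4 examines at most $\mathrm e^L\le\mathrm e^{100\sigma L/\epsilon}$ sets. This is within (8), since $\ln(4/\sigma)\ge1$.

Otherwise Lemma 9 applies, and $K=O(\sigma k/\epsilon)$. By (2) with $x=j/n$, the number of sets of size at most $K$ is at most
$$\exp\big(K\ln(n/j)+j\big)=\exp\big(O(\epsilon^{-1}\sigma\ln(1/\sigma)\,L)\big).$$
There are polynomially many choices of $g,c_0,\theta$. By Theorem 1 and Lemma 5, the exponential factor in the cost of one trial is
$$\exp(O(\tau s^2p))=\exp\big(O(\epsilon^{-1}\sigma\ln^2(1/\sigma)\,L)\big).$$
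All remaining factors are polynomial in the input length, $N$ and $\ln(1/\delta)$. The moment bound in Lemma 6 completes the proof. ∎

**Corollary 1.** *(a) For every budget, the factor (8) is at most*
$$\exp\!\Big(O\Big(\frac{n(\ln\ln n)^{5/2}}{\epsilon\sqrt{\ln n}}\Big)\Big).$$

*(b) If $\epsilon$ is fixed and $n^{1-o(1)}\le k\le n/2$, it is $\binom nk^{o(1)}$.*

*(c) The same guarantees hold for budgeted maximum coverage with $n$ sets and any number of weighted elements.*

*Proof.* (a) Put $x=\ln(n/k)$. Then
$$L=n(1+x)\mathrm e^{-x},\qquad \sigma\le\sqrt{(1+x)\frac{\ln\ln n}{\ln n}},\qquad \ln(4/\sigma)=O(\ln\ln n).$$
The bound follows because $(1+x)^{3/2}\mathrm e^{-x}$ is bounded on $[0,\infty)$.

(b) Here $\sigma=o(1)$. Also $L=O(\ln\binom nk)$, because $\binom nk\ge(n/k)^k$ and $n/k\ge2$.

(c) SubTop accesses the diffusion model only through random hyperedges. Delete the elements that lie in no affordable set, so that the total weight is at most $n\cdot OPT$. To draw a hyperedge, choose an element in proportion to its weight and list the sets that contain it. ∎

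## VII. Conclusion

The $(1-\epsilon)$ guarantee of TipTop does not need exponential time. SubTop attains it with an exponent that is $o(n)$, for arbitrary costs, benefits and cascade distributions. Two questions remain open. The first is whether time $\binom nk^{o(1)}$ is possible for much smaller budgets, such as $k=\sqrt n$. The second is whether an exponent $o(n)$ can be combined with polynomial dependence on $1/\epsilon$.
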